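# Multitaper spectral estimation on a sphere with one sliding window

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short derivation of the bias and covariance formulas of Dahlen & Simons (2008). These describe the eigenvalue-weighted multitaper estimate, made with bandlimited tapers, of the spectrum of a Gaussian isotropic field on the unit sphere. For any region $R$ of positive area, this estimate is the average over $\mathbf z\in R$ of the single-taper estimates made with one axisymmetric window centered at $\mathbf z$. Three conclusions follow. (i) By isotropy, the leakage bias does not depend on $R$, so it can be read off from the whole-sphere case. (ii) For white data the covariance reduces to an integral over four points of the sphere, which yields the known 6-$j$ formula directly from the definition of that symbol. (iii) The whole-sphere and single-point limits at fixed bandwidth need no 6-$j$ symbols. We also bound the error made in applying the white covariance formula to a colored spectrum.

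## 1 INTRODUCTION

Planetary scientists and cosmologists often need the power spectrum of a field within one part of a sphere. A single mask couples the harmonic degrees in a way that depends on its shape (e.g., Hivon et al. 2002). The multitaper method of Thomson (1982) was carried to the sphere by Wieczorek & Simons (2005, 2007), with tapers studied by Simons et al. (2006). The central result of Dahlen & Simons (2008, sections 7.5–7.6 and 8.3–8.4), hereafter DS, is that eigenvalue weighting removes the tapers from the answer. The coupling matrix then depends only on the bandwidth, and the covariance for white data is an explicit sum of Wigner symbols. DS compute the statistics of individual tapers and pairs of tapers, and then sum. Later reviews restate the result (e.g., Simons & Plattner 2013), and we know of no shorter derivation. Marceca et al. (2026) address a different question, the minimax rates of an equally weighted, spacelimited variant.

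In this paper we sum over the tapers first, and recognize the sum as an average over rotated copies of one window. The ingredients have precedents. Averaging over window positions goes back to Welch (1967), and moving windows on the sphere appear in Simons et al. (1997) and Khalid et al. (2013). In one dimension, the eigenvalue-weighted sum over all tapers is a periodogram averaged over frequency shifts (Thomson 1982); our identity is its analogue with space and frequency exchanged. Andén & Romero (2020) exploit the related fact that an equally weighted estimate depends only on the span of its tapers. Legendre multiplication is the usual tool of correlation-function methods (e.g., Chon et al. 2004). Finally, the kernel identity (20) is equivalent to a sum rule in section 7.1 of DS. Our contribution is to read that rule as a sliding window, so that rotational symmetry replaces most of the calculation. No result of DS is assumed.

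## 2 PRELIMINARIES

Points of the unit sphere $\Omega$ are written $\mathbf x,\mathbf y,\mathbf z,\mathbf z'$, and $d\mathbf x$ is the element of area. Unmarked integrals extend over $\Omega$. The region $R$ is any measurable set of area $A>0$, and the bandwidth is an integer $L\ge0$. Sums over degrees start at zero.

### 2.1 Spherical harmonics

The orthonormal complex harmonics (Edmonds 1996) satisfy $Y_{lm}^*=(-1)^mY_{l\,-m}$ and the addition theorem

$$\sum_m Y_{lm}^*(\mathbf x)Y_{lm}(\mathbf y)=\frac{2l+1}{4\pi}P_l(\mathbf x\cdot\mathbf y),\tag{1}$$

where $P_l$ is the Legendre polynomial. The power of a real function $h$ with coefficients $h_{lm}$ is therefore

$$\frac1{2l+1}\sum_m|h_{lm}|^2=\frac1{4\pi}\iint h(\mathbf x)h(\mathbf y)P_l(\mathbf x\cdot\mathbf y)\,d\mathbf x\,d\mathbf y.\tag{2}$$

We write $B_l$ for the power of the indicator function of $R$. In particular, $B_0=A^2/(4\pi)$.

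Suppose that $F(\mathbf z,\mathbf z')$ is unchanged when both points are rotated together, and is bandlimited to degree $2L$ in $\mathbf z$. Then $F$ is a polynomial of degree at most $2L$ in $\mathbf z\cdot\mathbf z'$. By orthogonality, its coefficient of $P_e$ is $(2e+1)(4\pi)^{-2}\iint FP_e$. Since $\iint_R P_e=4\pi B_e$ by eq. (2), we have

$$\iint_R F\,d\mathbf z\,d\mathbf z'=\frac1{4\pi}\sum_e^{2L}(2e+1)B_e\iint F(\mathbf z,\mathbf z')P_e(\mathbf z\cdot\mathbf z')\,d\mathbf z\,d\mathbf z'.\tag{3}$$

### 2.2 Wigner symbols

We abbreviate the 3-$j$ symbol with degrees $l,p,l'$ and zero orders by $[l\,p\,l']$. It vanishes unless $l+p+l'$ is even and $|l-l'|\le p\le l+l'$. Its square is symmetric in the three degrees, and

$$P_lP_{l'}=\sum_p(2p+1)[l\,p\,l']^2P_p.\tag{4}$$

To express one integral in the notation of DS we also need Gaunt's formula,

$$\int Y_{lm}Y_{pq}Y_{l'm'}\,d\mathbf x=\sqrt{\frac{(2l+1)(2p+1)(2l'+1)}{4\pi}}\;[l\,p\,l']\begin{pmatrix}l&p&l'\\m&q&m'\end{pmatrix},\tag{5}$$

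whose right side is real, and the definition of the 6-$j$ symbol as a sum over six orders,

$$\begin{Bmatrix}s&e&s'\\u&p&u'\end{Bmatrix}=\sum(-1)^{u+p+u'+v+q+v'}\begin{pmatrix}s&e&s'\\t&k&t'\end{pmatrix}\begin{pmatrix}u&e&u'\\-v&k&v'\end{pmatrix}\begin{pmatrix}s&p&u'\\t&q&-v'\end{pmatrix}\begin{pmatrix}u&p&s'\\v&-q&t'\end{pmatrix}.\tag{6}$$

Eqs (4)–(6) are classical (DLMF, sections 34.3–34.4). In spatial form, the definition (6) reads

$$\begin{aligned}&\iiiint P_s(\mathbf z\cdot\mathbf x)P_e(\mathbf z\cdot\mathbf z')P_{s'}(\mathbf z\cdot\mathbf y)P_u(\mathbf z'\cdot\mathbf y)P_p(\mathbf y\cdot\mathbf x)P_{u'}(\mathbf x\cdot\mathbf z')\,d\mathbf x\,d\mathbf y\,d\mathbf z\,d\mathbf z'\\&\qquad=(4\pi)^4(-1)^{p+e}\begin{Bmatrix}s&e&s'\\u&p&u'\end{Bmatrix}[s\,e\,s'][u\,e\,u'][s\,p\,u'][u\,p\,s'].\end{aligned}\tag{7}$$

To verify this, expand the six polynomials by eq. (1) with orders $t,k,t',v,q,v'$, conjugating the harmonic at the first-named point of each. By eq. (5), the integrals over $\mathbf z,\mathbf z',\mathbf x,\mathbf y$ give the four symbols of eq. (6) in turn, together with the four brackets and the sign $(-1)^{v+q+v'}$. Each degree $j$ meets two points, so its factors of $2j+1$ cancel, leaving $(4\pi)^{6-2}$. The remaining sign $(-1)^{u+p+u'}$ equals $(-1)^{p+e}$ whenever $[u\,e\,u']\ne0$. Integrals of this kind are familiar in the theory of spin networks (Freidel & Krasnov 2000).

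### 2.3 Signal, noise and data

The real data $f$ are the sum of a signal and independent noise. Both are zero-mean, Gaussian and isotropic, with spectra $S_l$ (unknown) and $N_l$ (known). With angle brackets denoting expectation, $\langle f_{lm}f_{l'm'}^*\rangle=C_l\delta_{ll'}\delta_{mm'}$, where $C_l=S_l+N_l$. The covariance operator $\mathsf C$ multiplies degree $l$ by $C_l$.

The estimate at degree $l$ will involve only degrees up to $l+L$. In computing its moments we may therefore truncate $f$ at a sufficiently high degree, so that $f$ is smooth and all operators are finite matrices. For real symmetric $\mathsf Z$ and $\mathsf Z'$, the Gaussian moment formula of Isserlis (1918) gives

$$\mathrm{cov}(f^{\mathsf T}\mathsf Zf,\,f^{\mathsf T}\mathsf Z'f)=2\,\mathrm{tr}(\mathsf C\mathsf Z\mathsf C\mathsf Z').\tag{8}$$

### 2.4 Slepian tapers

Diagonalizing the form $\int_Rg^2\,d\mathbf x$ on the real functions of bandwidth $L$ gives a basis $g_\alpha$, $\alpha=1,\dots,(L+1)^2$, with

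$$\int g_\alpha g_\beta\,d\mathbf x=4\pi\delta_{\alpha\beta},\qquad\int_Rg_\alpha g_\beta\,d\mathbf x=4\pi\lambda_\alpha\delta_{\alpha\beta},\qquad\lambda_\alpha\ge0.\tag{9}$$

The Shannon number is $K=A(L+1)^2/(4\pi)$. As in DS, the tapers are applied over the whole sphere, including their tails outside $R$.

## 3 STATEMENT OF THE PROBLEM

The degree-$l$ power of the data tapered by a real function $g$ is

$$Q_l[g]=\frac1{2l+1}\sum_m\left|\int g\,f\,Y_{lm}^*\,d\mathbf x\right|^2.\tag{10}$$

The eigenvalue-weighted multitaper estimate is

$$\hat S_l=Q_l^R-\langle Q_l^R\rangle_{\rm noise},\qquad Q_l^R=\frac1K\sum_\alpha\lambda_\alpha Q_l[g_\alpha],\tag{11}$$

where the subtracted constant is the expected value in the absence of signal. We write $\Sigma_{ll'}=\mathrm{cov}(\hat S_l,\hat S_{l'})$. The results of DS that we shall prove, for every $R$ and $L$, are as follows.

**(i) Bias.** For arbitrary spectra,

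$$\langle\hat S_l\rangle=\sum_{l'}M_{ll'}S_{l'},\qquad M_{ll'}=\frac{2l'+1}{(L+1)^2}\sum_p^L(2p+1)[l\,p\,l']^2.\tag{12}$$

The rows of $M$ sum to one, and $M_{ll'}=0$ for $|l-l'|>L$.

**(ii) Covariance.** If the data are white, $C_p=c$, then $\Sigma_{ll'}=c^2V_{ll'}$, where

$$V_{ll'}=\frac1{2\pi}\sum_p^{2L}(2p+1)\,\Gamma_p\,[l\,p\,l']^2,\tag{13}$$

$$\begin{aligned}\Gamma_p={}&\frac1{K^2}\sum_{ss'uu'}^L(2s+1)(2s'+1)(2u+1)(2u'+1)\sum_e^{2L}(-1)^{p+e}(2e+1)B_e\\&\times\begin{Bmatrix}s&e&s'\\u&p&u'\end{Bmatrix}[s\,e\,s'][u\,e\,u'][s\,p\,u'][u\,p\,s'].\end{aligned}\tag{14}$$

**(iii) Limits.** If $R=\Omega$, then $\Gamma_p=4\pi a_p/(L+1)^2$. If $R$ shrinks to a point with $L$ fixed, then $\Gamma_p\to4\pi a_p^2$. Here

$$a_p=\frac1{(L+1)^2}\sum_{ss'}^L(2s+1)(2s'+1)[s\,p\,s']^2.\tag{15}$$

**(iv) Optimality.** If $R=\Omega$, then $\hat S_l$ has minimum variance among the estimators of $\sum_{l'}M_{ll'}S_{l'}$ that are unbiased for every signal spectrum.

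For moderately colored spectra DS use (ii) as an approximation, with $c=(C_lC_{l'})^{1/2}$, and they obtain (iv) within that approximation. We shall prove (iv) for all spectra. We shall also make the approximation precise: for arbitrary spectra and any $c\ge0$,

$$\left|\Sigma_{ll'}^{1/2}-c\,V_{ll'}^{1/2}\right|\le\epsilon\,(V_{ll}V_{l'l'})^{1/4}.\tag{16}$$

Here $\epsilon$ is the largest value of $|C_p-c|$ over the degrees $p$ lying within $L$ of both $l$ and $l'$, and is zero if there are none.

## 4 THE SLIDING WINDOW

By eq. (2), $Q_l^R$ is the quadratic form $f^{\mathsf T}\mathsf Z_lf$ with kernel

$$Z_l(\mathbf x,\mathbf y)=\frac1{4\pi}W(\mathbf x,\mathbf y)P_l(\mathbf x\cdot\mathbf y),\qquad W(\mathbf x,\mathbf y)=\frac1K\sum_\alpha\lambda_\alpha g_\alpha(\mathbf x)g_\alpha(\mathbf y).\tag{17}$$

The tapers enter only through $W$. To eliminate them we introduce an axisymmetric window centered at $\mathbf z$,

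$$w_{\mathbf z}(\mathbf x)=w(\mathbf x\cdot\mathbf z),\qquad w=\frac1{L+1}\sum_s^L(2s+1)P_s.\tag{18}$$

The functions $g_\alpha/\sqrt{4\pi}$ and the harmonics of degree at most $L$ are orthonormal bases of the same space, so they give the same projection kernel. By eq. (1), this says that

$$\sum_\alpha g_\alpha(\mathbf x)g_\alpha(\mathbf z)=(L+1)\,w_{\mathbf z}(\mathbf x).\tag{19}$$

Multiply eq. (19) by its counterpart at $\mathbf y$ and integrate over $\mathbf z\in R$ using eq. (9). The result is

$$W(\mathbf x,\mathbf y)=\frac1A\int_Rw_{\mathbf z}(\mathbf x)\,w_{\mathbf z}(\mathbf y)\,d\mathbf z.\tag{20}$$

Substituting this into eq. (17), we obtain

$$Q_l^R=\frac1A\int_RQ_l[w_{\mathbf z}]\,d\mathbf z.\tag{21}$$

Thus *the multitaper power is the average of the power seen through one window as its center moves over the region*. The window itself does not depend on $R$.

## 5 WHOLE-SPHERE DATA

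When $R=\Omega$ we have $\lambda_\alpha=1$ and $K=(L+1)^2$, so eq. (19) gives $W=w(\mathbf x\cdot\mathbf y)/(L+1)$. By eq. (4),

$$WP_l=\frac1{(L+1)^2}\sum_p^L(2p+1)P_pP_l=\sum_{l'}M_{ll'}P_{l'},\tag{22}$$

with $M_{ll'}$ as in eq. (12). Setting $\mathbf x=\mathbf y$ shows that the rows of $M$ sum to one, and the triangle condition shows that $M_{ll'}=0$ for $|l-l'|>L$. Since $P_{l'}/(4\pi)$ is the kernel of the untapered power $Q_{l'}[1]$, eq. (22) says that

$$Q_l^\Omega=\sum_{l'}M_{ll'}\,Q_{l'}[1]\tag{23}$$

for every realization of the data. Moreover, $\langle Q_{l'}[1]\rangle=C_{l'}$.

Statement (iv) now follows by the classical score argument (e.g., Lehmann & Casella 1998). Let $\hat S_l+U$ be a competing unbiased estimator of finite variance, so that $\langle U\rangle=0$ for every signal spectrum. The value $S_p$ affects only $2p+1$ independent real Gaussian coefficients. If $C_p>0$, their likelihood ratio is differentiable in mean square with respect to $S_p$, with derivative $(2p+1)(Q_p[1]-C_p)/(2C_p^2)$. Differentiating $\langle U\rangle=0$ from the right therefore gives $\mathrm{cov}(U,Q_p[1])=0$. If $C_p=0$, this holds trivially. By eq. (23), $U$ is uncorrelated with $\hat S_l$, so $\mathrm{var}(\hat S_l+U)=\mathrm{var}\,\hat S_l+\mathrm{var}\,U\ge\mathrm{var}\,\hat S_l$.

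## 6 ARBITRARY REGIONS

### 6.1 Leakage bias

The power at degree $l$ is invariant under rotation, and the data are isotropic. Hence $\langle Q_l[w_{\mathbf z}]\rangle$ does not depend on $\mathbf z$, and by eq. (21), $\langle Q_l^R\rangle$ does not depend on $R$. We may therefore evaluate it using eq. (23):

$$\langle Q_l^R\rangle=\langle Q_l^\Omega\rangle=\sum_{l'}M_{ll'}(S_{l'}+N_{l'}).\tag{24}$$

Subtracting the same expression with zero signal proves (i).

### 6.2 Exact covariance

For arbitrary spectra, eq. (8) gives

$$\Sigma_{ll'}=2\,\mathrm{tr}(\mathsf C\mathsf Z_l\mathsf C\mathsf Z_{l'}).\tag{25}$$

The exact sum over pairs of tapers in section 7.6 of DS is this trace with eq. (17) expanded by the addition theorem:

$$Z_l(\mathbf x,\mathbf y)=\frac1{K(2l+1)}\sum_{\alpha m}\lambda_\alpha\,(g_\alpha Y_{lm})(\mathbf x)\,(g_\alpha Y_{lm})^*(\mathbf y).\tag{26}$$

Alternatively, eq. (21) gives $\Sigma_{ll'}=A^{-2}\iint_RF$ with $F(\mathbf z,\mathbf z')=\mathrm{cov}(Q_l[w_{\mathbf z}],Q_{l'}[w_{\mathbf z'}])$. This $F$ is rotationally invariant, and it has bandwidth $2L$ because it is quadratic in each window. Eq. (3) then shows that, for any spectrum, the covariance depends on $R$ only through $B_0,\dots,B_{2L}$.

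## 7 WHITE AND MODERATELY COLORED SPECTRA

### 7.1 White covariance

If $\mathsf C=c\,\mathsf I$, eq. (25) becomes $\Sigma_{ll'}=2c^2\,\mathrm{tr}(\mathsf Z_l\mathsf Z_{l'})$. By eqs (17) and (4),

$$2\,\mathrm{tr}(\mathsf Z_l\mathsf Z_{l'})=\frac2{(4\pi)^2}\iint W^2P_lP_{l'}\,d\mathbf x\,d\mathbf y=\frac1{2\pi}\sum_p(2p+1)\,\Gamma_p\,[l\,p\,l']^2,\tag{27}$$

provided that we take

$$\Gamma_p=\frac1{4\pi}\iint W(\mathbf x,\mathbf y)^2P_p(\mathbf x\cdot\mathbf y)\,d\mathbf x\,d\mathbf y.\tag{28}$$

It remains to identify eq. (28) with eq. (14). Inserting eq. (20) for each factor $W$ expresses $\Gamma_p$ as an integral over $\mathbf z,\mathbf z'\in R$ of a rotationally invariant function of bandwidth $2L$. Eq. (3) turns this into

$$\Gamma_p=\sum_e^{2L}\frac{(2e+1)B_e}{(4\pi A)^2}\iiiint w_{\mathbf z}(\mathbf x)w_{\mathbf z}(\mathbf y)w_{\mathbf z'}(\mathbf y)w_{\mathbf z'}(\mathbf x)P_p(\mathbf x\cdot\mathbf y)P_e(\mathbf z\cdot\mathbf z')\,d\mathbf x\,d\mathbf y\,d\mathbf z\,d\mathbf z'.\tag{29}$$

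Write out the four windows by eq. (18), with degrees $s,s',u,u'$. Each term is the integral (7), and the overall constant is $(4\pi)^4(4\pi A)^{-2}(L+1)^{-4}=K^{-2}$. This is eq. (14). The factor $[s\,p\,u']$ vanishes for $p>2L$, so the right side of eq. (27) is $V_{ll'}$, and (ii) is proved.

### 7.2 Whole-sphere and single-point limits

Squaring eq. (18) with the help of eq. (4) gives $w^2=\sum_p(2p+1)a_pP_p$. If $R=\Omega$, then $W^2=w^2/(L+1)^2$, and Legendre orthogonality in eq. (28) gives $\Gamma_p=4\pi a_p/(L+1)^2$.

If $R$ is contained in ever smaller caps about $\mathbf z$, then $W\to w_{\mathbf z}(\mathbf x)w_{\mathbf z}(\mathbf y)$ uniformly, by eq. (20). By eqs (28) and (2), $\Gamma_p$ tends to the degree-$p$ power of $w_{\mathbf z}^2$. The coefficients of that function are $4\pi a_pY_{pq}^*(\mathbf z)$, so its power is $4\pi a_p^2$. This proves (iii) and completes the derivation of (i)–(iv).

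### 7.3 Error for a colored spectrum

By eq. (26), $\mathsf Z_l$ is positive semidefinite. By eq. (5), its range contains only degrees within $L$ of $l$. Let $\mathsf E$ multiply degree $p$ by $C_p-c$ if $p$ is within $L$ of both $l$ and $l'$, and by zero otherwise. Then

$$\mathsf Z_l^{1/2}\mathsf C\,\mathsf Z_{l'}^{1/2}-c\,\mathsf Z_l^{1/2}\mathsf Z_{l'}^{1/2}=\mathsf Z_l^{1/2}\mathsf E\,\mathsf Z_{l'}^{1/2}.\tag{30}$$

Let $\|\cdot\|$ denote the Frobenius norm. By eqs (25) and (27), the two terms on the left have squared norms $\Sigma_{ll'}/2$ and $c^2V_{ll'}/2$. By the Cauchy–Schwarz inequality, the squared norm of the right side is

$$\mathrm{tr}(\mathsf E\mathsf Z_l\mathsf E\mathsf Z_{l'})\le\|\mathsf E\mathsf Z_l\mathsf E\|\,\|\mathsf Z_{l'}\|\le\epsilon^2\|\mathsf Z_l\|\,\|\mathsf Z_{l'}\|=\tfrac12\epsilon^2(V_{ll}V_{l'l'})^{1/2}.\tag{31}$$

The triangle inequality now gives eq. (16). In particular, (ii) remains exact whenever $C_p=c$ on just those degrees that the two estimates share.

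## 8 OVERVIEW AND CONCLUSION

The argument rests on eq. (21), which follows in two steps from the orthogonality of the tapers. The table compares the two derivations.

| Result | Derivation in DS | Derivation here |
|---|---|---|
| Coupling matrix | Single-taper matrices from Gaunt integrals and 3-$j$ orthogonality, then a sum over tapers | Isotropy and the Legendre product (22) |
| White covariance | Cross-covariances of all taper pairs, with successive harmonic expansions of products, tapers and boxcar, then recoupling | The trace (27) and the four-point integral (29) |
| Two limits | A special value and a sum rule for 6-$j$ symbols | The Legendre series of $w^2$ |
| Whole-sphere optimality | Two approximate covariances matched by a quartic 3-$j$ identity | Equality of the two estimators, eq. (23), for all spectra |

No 3-$j$ orthogonality relation or 6-$j$ sum rule is used, and the harmonic coefficients of the tapers never appear. The one contraction of 3-$j$ symbols that remains is the definition (6), which serves only to write eq. (29) in Wigner notation.

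Bandlimited tapers and eigenvalue weights are both needed for eq. (20). We make no claim about the approximation by $K$ equally weighted tapers, the formal small-area limit at fixed $K$, or the empirical variance laws reported by DS.

## REFERENCES

Andén, J. & Romero, J. L., 2020. Multitaper estimation on arbitrary domains, *SIAM J. Imaging Sci.*, **13**; arXiv:1812.03225.

Chon, G., Challinor, A., Prunet, S., Hivon, E. & Szapudi, I., 2004. Fast estimation of polarization power spectra using correlation functions, *Mon. Not. R. Astron. Soc.*, **350**, 914–926.

Dahlen, F. A. & Simons, F. J., 2008. Spectral estimation on a sphere in geophysics and cosmology, *Geophys. J. Int.*, **174**, 774–807; arXiv:0705.3083.

DLMF. *NIST Digital Library of Mathematical Functions*, chapter 34, dlmf.nist.gov.

Edmonds, A. R., 1996. *Angular Momentum in Quantum Mechanics*, Princeton Univ. Press.

Freidel, L. & Krasnov, K., 2000. Simple spin networks as Feynman graphs, *J. Math. Phys.*, **41**; arXiv:hep-th/9903192.

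Hivon, E. et al., 2002. MASTER of the CMB anisotropy power spectrum, *Astrophys. J.*, **567**, 2–17; arXiv:astro-ph/0105302.

Isserlis, L., 1918. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables, *Biometrika*, **12**, 134–139.

Khalid, Z., Kennedy, R. A., Durrani, S., Sadeghi, P., Wiaux, Y. & McEwen, J. D., 2013. Fast directional spatially localized spherical harmonic transform, *IEEE Trans. Signal Process.*, **61**; arXiv:1207.5558.

Lehmann, E. L. & Casella, G., 1998. *Theory of Point Estimation*, 2nd edn, Springer.

Marceca, F., Romero, J. L. & Speckbacher, M., 2026. Sample rates for covariance estimation on the sphere, arXiv:2612.37746.

Simons, F. J., Dahlen, F. A. & Wieczorek, M. A., 2006. Spatiospectral concentration on a sphere, *SIAM Rev.*, **48**, 504–536.

Simons, F. J. & Plattner, A., 2013. Scalar and vector Slepian functions, spherical signal estimation and spectral analysis, arXiv:1306.3184.

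Simons, M., Solomon, S. C. & Hager, B. H., 1997. Localization of gravity and topography: constraints on the tectonics and mantle dynamics of Venus, *Geophys. J. Int.*, **131**, 24–44.

Thomson, D. J., 1982. Spectrum estimation and harmonic analysis, *Proc. IEEE*, **70**, 1055–1096.

Welch, P. D., 1967. The use of fast Fourier transform for the estimation of power spectra, *IEEE Trans. Audio Electroacoust.*, **15**, 70–73.

Wieczorek, M. A. & Simons, F. J., 2005. Localized spectral analysis on the sphere, *Geophys. J. Int.*, **162**, 655–675.

Wieczorek, M. A. & Simons, F. J., 2007. Minimum-variance multitaper spectral estimation on the sphere, *J. Fourier Anal. Appl.*, **13**, 665–692; arXiv:1306.3254.
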